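\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,cite}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\g}{\mathcal{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}

\begin{document}
\title{Community detection and the weak Ramanujan property\\ from a single count of paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is about recovering two hidden communities in a sparse stochastic block model of mean degree $\alpha$. Massouli\'e proved that, above the threshold predicted by Decelle et al., a partition correlated with the communities can be read from the second eigenvector of the matrix that counts self-avoiding paths of length $\ell\sim c\log n$, where $c\log\alpha<1/4$. His proof and its later extensions rest on a detailed study of graph neighborhoods of logarithmic radius.

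We give a short, self-contained proof that never explores such a neighborhood. One elementary bound on connected unions of paths supplies all the estimates behind the weak Ramanujan property. The symmetry of the matrix then identifies its two leading eigenvectors, and the law of their entries comes from a Poisson limit at fixed depth. The argument applies whenever $c\log\alpha<1$ and gives exact asymptotics for the two leading eigenvalues.
\end{abstract}

\section{Introduction}
\subsection{Background}
In community detection one observes a graph and tries to sort its nodes into the hidden groups that shaped it. The standard test case is the stochastic block model of Holland et al.~\cite{HLL}. For two symmetric groups and bounded mean degree, Decelle et al.~\cite{DKMZ} predicted a sharp threshold for doing better than a random guess. Mossel, Neeman and Sly~\cite{MNS15} proved impossibility below it. Feasibility above it was proved by Massouli\'e~\cite{Mas} and, independently, by Mossel, Neeman and Sly~\cite{MNS18}.

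Massouli\'e's method is spectral, and uses a matrix of self-avoiding path counts. Stephan and Massouli\'e~\cite{SM19} extended its analysis to more communities, and Pal and Zhu~\cite{PZ} to hypergraphs. The results on distance matrices and graph powers in \cite{SM19,ABRS} build on it. The proofs in \cite{Mas,SM19,PZ} all control the growth and the cycles of neighborhoods of radius $\Theta(\log n)$, and couple these neighborhoods with a branching process. So do the analyses of the non-backtracking matrix in \cite{BLM,SM20}.

Other estimators also reach the threshold, among them the Bethe Hessian~\cite{DM}. Hopkins and Steurer~\cite{HS} gave a short second moment proof of detectability, for an algorithm based on color coding and convex programming. It bounds a correlation from below, and describes neither the spectrum of the path matrix nor the limit of the overlap. Our aim is a short proof of the spectral theorem itself.

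\subsection{Main results}
Fix $a,b>0$. The nodes $1,\ldots,n$ receive independent uniform spins $\sigma_i\in\{-1,+1\}$. Given the spins, the graph $\g$ contains each edge $ij$ independently, with probability $a/n$ if $\sigma_i=\sigma_j$ and $b/n$ otherwise. Put $\alpha=(a+b)/2$ and $\beta=(a-b)/2$. Let $B^{(\ell)}_{ij}$ be the number of self-avoiding paths of length $\ell$ from $i$ to $j$ in $\g$. We assume throughout that
\begin{equation}\label{hyp}
\beta^2>\alpha,\qquad \ell\sim c\log n,\qquad 0<c\log\alpha<1 .
\end{equation}
In particular $1<\sqrt\alpha<|\beta|<\alpha$. The eigenvalues $\lambda_1,\lambda_2,\ldots$ of the symmetric matrix $B^{(\ell)}$ are listed by decreasing modulus.

\begin{theorem}\label{main}
Under~\eqref{hyp} there are constants $t$ and $r>0$, depending only on $a$ and $b$, with the following property. Let $x$ be any unit eigenvector of $B^{(\ell)}$ for $\lambda_2$. Set $\hat\sigma_i=+1$ if $\sqrt n\,x_i\ge t$ and $\hat\sigma_i=-1$ otherwise. Then the overlap
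\[
\mathrm{ov}(\sigma,\hat\sigma)=\frac1n\sum_{i=1}^n\sigma_i\hat\sigma_i
\]
converges in probability to the set $\{-r,+r\}$.
\end{theorem}

For $c\log\alpha<1/4$ this is Theorem~1.1 of \cite{Mas}. We have spelled out two conventions that are implicit there, positivity of $a,b$ and ordering by modulus; the end of Section~\ref{sec:structure} explains their role. We also obtain the weak Ramanujan property $|\lambda_3|\le n^\epsilon\sqrt{\lambda_1}$. The estimator is efficient: $\g$ has on average at most $n\alpha^s$ self-avoiding paths of length $s$, so listing them computes $B^{(\ell)}$ in expected polynomial time.

The proof is simpler than that of \cite{Mas} in four ways.
\begin{enumerate}
\item A covariance formula (Lemma~\ref{cov}) replaces the Chernoff bounds on the growth of all neighborhoods, the control of their cycles, and the comparison of spheres with path counts.
\item One count (Lemma~\ref{count}), which also gives the error term in that formula, replaces the two encodings of circuits. The second high-order trace bound becomes a Frobenius norm bound.
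\item The symmetry of $B^{(\ell)}$ replaces the estimate of $B^{(\ell)}B^{(\ell)}\sigma$ on trees of depth $2\ell$.
\item The Poisson limit at fixed depth, with no rate, replaces the two quantitative couplings at depth $\ell$.
\end{enumerate}

Several ideas are borrowed, and are proved again here. From \cite{Mas} come the expansion~\eqref{expansion} and its use for the weak Ramanujan property, the trace method for the centered path matrix, the tree martingales and the choice of $t$. Second moments of sums over self-avoiding paths, close to Lemma~\ref{cov}, are central to \cite{MNS18,HS}. Mean-square control of approximate eigenvectors is used by Bordenave, Coste and Nadakuditi~\cite{BCN} and in \cite{SM20}, where it is derived from couplings at logarithmic depth. Sorting unions of paths by their numbers of nodes and edges is the classical approach of F\"uredi and Koml\'os~\cite{FK}, and the parity argument in our count is a standard fact about cycle spaces.

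\subsection{Paper organization}
Section~\ref{sec:structure} reduces Theorem~\ref{main} to a norm bound and a law of large numbers. Section~\ref{sec:expansion} expands $B^{(\ell)}$ and bounds the coefficients by means of the counting lemma. Section~\ref{sec:local} proves the covariance formula and deduces from it the two statements left open. Section~\ref{sec:conclusions} has closing remarks. The Appendix proves the counting lemma and the Poisson limit.

\section{Proof structure}\label{sec:structure}
We write $|x|$ for the Euclidean norm, $x'$ for the transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbol $\tO$ hides a fixed power of $\log n$. With $e$ the all-ones vector, set
\[
u=\alpha^{-\ell}B^{(\ell)}e,\qquad v=\beta^{-\ell}B^{(\ell)}\sigma .
\]
These two vectors describe the top of the spectrum.

\begin{theorem}\label{spectrum}
(i) In probability, $\lambda_1/\alpha^\ell\to(1-1/\alpha)^{-1}$ and $\lambda_2/\beta^\ell\to(1-\alpha/\beta^2)^{-1}$.

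(ii) Unit eigenvectors for $\lambda_1$ and $\lambda_2$ are, up to sign, at distance $o(1)$ in probability from $u/|u|$ and $v/|v|$ respectively.

(iii) For each $\epsilon>0$, with high probability $|\lambda_3|\le n^\epsilon\alpha^{\ell/2}$.
\end{theorem}

Their entries obey a law of large numbers.

\begin{theorem}\label{lln}
There are random variables $U,X$ with
\[
\EE U=\EE X=1,\qquad \EE U^2=(1-1/\alpha)^{-1},\qquad \EE X^2=(1-\alpha/\beta^2)^{-1},
\]
and a uniform sign $\tau$ independent of $(U,X)$, such that
\[
\frac1n\sum_{i=1}^n f(\sigma_i,u_i,v_i)\to\EE f(\tau,U,\tau X)\quad\text{in probability}
\]
for every continuous $f:\RR^3\to\RR$ with $f(z)=O(1+|z|^2)$.
\end{theorem}

We first check that these two statements give the main result.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\kappa=\sqrt{\EE X^2}$. We have $\int_0^\infty[\PP(X\ge z)-\PP(-X\ge z)]\,dz=\EE X=1$, and a law has at most countably many atoms. So we can choose $t>0$ with
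\[
\PP(|X|=\kappa t)=0,\qquad r:=\PP(X\ge\kappa t)-\PP(-X\ge\kappa t)>0 .
\]
Theorem~\ref{lln} gives $|v|/\sqrt n\to\kappa$. By Theorem~\ref{spectrum}(ii) there is therefore a random sign $\omega$ such that $\frac1n\sum_i(\sqrt n\,x_i-\omega v_i/\kappa)^2\to0$ in probability. The law of $(\tau,\tau X/\kappa)$ is invariant under a global change of sign. Theorem~\ref{lln}, applied to bounded Lipschitz functions, thus shows that the empirical law of the pairs $(\omega\sigma_i,\sqrt n\,x_i)$ converges weakly to it, in probability. The limit gives no mass to the value $t$ of the second coordinate, whence
\[
\omega\cdot\mathrm{ov}(\sigma,\hat\sigma)\to\EE\big[\tau\,(2\cdot\II_{\tau X\ge\kappa t}-1)\big]=r .\qedhere
\]
\end{proof}

Besides Theorem~\ref{lln}, the only input needed for Theorem~\ref{spectrum} is the following bound.

\begin{theorem}\label{ramanujan}
For each $\epsilon>0$, with high probability $|B^{(\ell)}x|\le n^\epsilon\alpha^{\ell/2}|x|$ for all $x$ orthogonal to $u$ and $v$.
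\end{theorem}

\begin{proof}[Proof of Theorem~\ref{spectrum}]
Write $B=B^{(\ell)}$. Part (iii) follows from Theorem~\ref{ramanujan} by the min-max principle for $B^2$. In the rest of the proof all estimates hold in probability. By Theorem~\ref{lln},
\begin{equation}\label{gram}
\frac1n\begin{pmatrix}u'e&u'\sigma\\ v'e&v'\sigma\end{pmatrix}\to\begin{pmatrix}1&0\\0&1\end{pmatrix},
\qquad
\frac1n\begin{pmatrix}u'u&u'v\\ v'u&v'v\end{pmatrix}\to\begin{pmatrix}\EE U^2&0\\0&\EE X^2\end{pmatrix}.
\end{equation}
In the manner of Wedderburn's rank reduction, consider
\[
R=B-\alpha^\ell\frac{uu'}{u'e}-\beta^\ell\frac{vv'}{v'\sigma}.
\]
Since $B$ is symmetric, $\alpha^\ell u'\sigma=e'B\sigma=\beta^\ell v'e$. This identity removes the large factor $\alpha^\ell$ from $R\sigma$:
\[
Re=-\beta^\ell\,\frac{v'e}{v'\sigma}\,v,\qquad R\sigma=-\beta^\ell\,\frac{v'e}{u'e}\,u .
\]
By~\eqref{gram}, both vectors have norm $o(|\beta|^\ell\sqrt n)$.

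Every unit vector $x$ can be written as $(pe+q\sigma)/\sqrt n+z$ with $z\perp u,v$ and with $p,q,|z|=O(1)$ uniformly in $x$. Indeed, the linear system for $(p,q)$ has the first matrix of~\eqref{gram} as its matrix, and the bounded right-hand side $(u'x,v'x)/\sqrt n$. Moreover $Rz=Bz$, which has norm $o(|\beta|^\ell)$ by Theorem~\ref{ramanujan} with $\epsilon<c\log(|\beta|/\sqrt\alpha)$. Hence $\|R\|=o(|\beta|^\ell)$.

Let $w$ be the projection of $v$ on $u^\perp$. Then $|w-v|=o(\sqrt n)$ by~\eqref{gram}, so
\[
\|B-B_0\|=o(|\beta|^\ell),\qquad\text{where } B_0=\alpha^\ell\frac{uu'}{u'e}+\beta^\ell\frac{ww'}{v'\sigma}.
\]
The matrix $B_0$ has rank two. It has the eigenvectors $u$ and $w$, with eigenvalues $(\EE U^2+o(1))\alpha^\ell$ and $(\EE X^2+o(1))\beta^\ell$. As $|\beta|<\alpha$, Weyl's inequality gives (i).

If $x$ is a unit eigenvector of $B$ for $\lambda_2$, then $|(B_0-\lambda_2I)x|=o(|\beta|^\ell)$. The eigenvalues of $B_0$ on $w^\perp$ are at distance at least $|\beta|^\ell$ from $\lambda_2$, so the component of $x$ in $w^\perp$ is $o(1)$. The same reasoning applies to $\lambda_1$ and $u$. This proves (ii).
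\end{proof}

We can now explain the two conventions. If $a<b$ and $\ell$ is odd, the informative eigenvalue $\lambda_2$ is negative, which is why we order by modulus. In all other cases it is also second in the usual order. Positivity of $a$ and $b$ serves only to make the inequality $|\beta|\le\alpha$ strict in the proof above, and it cannot be dropped. For $b=0$, Theorems~\ref{lln} and~\ref{ramanujan} show that $\lambda_1,\lambda_2$ are the Perron roots of the two diagonal blocks of $B^{(\ell)}$. One may then take $x\ge0$ or $x\le0$, and one of these choices makes $\hat\sigma$ constant.

It remains to prove Theorems~\ref{lln} and~\ref{ramanujan}.

\section{Matrix expansion and norm bounds}\label{sec:expansion}
Let $A$ be the adjacency matrix of $\g$, and put
\begin{equation}\label{abar}
\bar A=\frac1n(\alpha\, ee'+\beta\,\sigma\sigma'),\qquad W=A-\bar A .
\end{equation}
All entries of $\bar A$ lie in $[0,2\alpha/n]$, and $\bar A_{ij}=\EE(A_{ij}\mid\sigma)$ for $i\ne j$.

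From now on a \emph{path} of length $s\ge0$ is a sequence $\gamma=(\gamma_0,\ldots,\gamma_s)$ of distinct nodes, whose edges need not belong to $\g$. Write $A_\gamma$ and $W_\gamma$ for the products of the entries of $A$ and $W$ along its edges. Summing over the paths of length $s$ from $i$ to $j$, we have $B^{(s)}_{ij}=\sum_\gamma A_\gamma$, and we define $\Delta^{(s)}_{ij}=\sum_\gamma W_\gamma$. Both matrices are symmetric, and both equal $I$ when $s=0$.

Along a path of length $\ell$, replace $A$ by $W+\bar A$ one edge at a time, stopping at the first factor $\bar A$:
\[
A_\gamma=W_\gamma+\sum_{s=0}^{\ell-1}W_{(\gamma_0,\ldots,\gamma_s)}\,\bar A_{\gamma_s\gamma_{s+1}}\,A_{(\gamma_{s+1},\ldots,\gamma_\ell)} .
\]
When we sum over $\gamma$, the two pieces range over pairs of node-disjoint paths. Adding and subtracting the pairs that meet gives Massouli\'e's expansion
\begin{equation}\label{expansion}
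B^{(\ell)}=\Delta^{(\ell)}+\sum_{s+h=\ell-1}\big(\Delta^{(s)}\bar AB^{(h)}-\Gamma^{(s)}\big),
\qquad
\Gamma^{(s)}_{ij}=\sum_{\gamma,\eta}W_\gamma\,\bar A_{\gamma_s\eta_0}\,A_\eta .
\end{equation}
In the last sum $\gamma$ has length $s$ and starts at $i$, $\eta$ has length $\ell-1-s$ and ends at $j$, and the two paths share a node.

Moments of these matrices are sums over the following objects. An \emph{$m$-cluster} is an $m$-tuple of paths, each of length at most $\ell$, whose union $H$ is a connected graph. Its \emph{weight} is $\PP(H\subset\g)=\EE\prod_{ij\in H}\bar A_{ij}$.

\begin{lemma}\label{count}
Fix $m$. Uniformly in $N\ge0$, the $m$-clusters whose union has at most $N$ edges have total weight $\tO(n\alpha^N)$. Those among them whose union contains a cycle have total weight $\tO(\alpha^N)$.
\end{lemma}

The proof is in Appendix~\ref{app:count}. Each independent cycle costs a factor of order $1/n$, and multiplies the number of possible shapes only by a power of $\log n$.

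\begin{proposition}\label{norms}
For each $\epsilon>0$, uniformly in $s\le\ell$ and in $s<\ell$ respectively,
\[
\EE\|\Delta^{(s)}\|^2=O(n^{\epsilon}\alpha^s),\qquad \EE\|\Gamma^{(s)}\|^2=o(\alpha^\ell).
\]
\end{proposition}

\begin{proof}
For $i\neq j$ and integers $p,q\ge0$, not both zero, we have $|\EE(W_{ij}^pA_{ij}^q\mid\sigma)|\le\bar A_{ij}$. Indeed, the product is bounded in modulus by $A_{ij}$ if $q\ge1$ and by $W_{ij}^2$ if $p\ge2$, and it is centered if $(p,q)=(1,0)$. Edges are independent given $\sigma$. So if $\Pi$ is a product with one factor $W_\gamma$ or $A_\gamma$ for each path $\gamma$ of a cluster, then
\begin{equation}\label{dom}
\EE\big|\EE(\Pi\mid\sigma)\big|\le\text{the weight of the cluster}.
\end{equation}

Fix an integer $k>1/\epsilon$. The trace of $(\Delta^{(s)})^{2k}$ is a sum of products $W_{\gamma^1}\cdots W_{\gamma^{2k}}$, where the paths have length $s$ and are joined end to end. They form a $2k$-cluster. The product has mean zero unless every edge is used at least twice, in which case the union has at most $ks$ edges. By~\eqref{dom} and Lemma~\ref{count},
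\[
\EE\|\Delta^{(s)}\|^{2k}\le\EE\,\mathrm{Tr}\,(\Delta^{(s)})^{2k}=\tO(n\alpha^{ks}).
\]
Jensen's inequality gives the first bound.

Next, $\|\Gamma^{(s)}\|_F^2$ is a sum over quadruples $(\gamma,\eta,\tilde\gamma,\tilde\eta)$ in which $\tilde\gamma$ and $\gamma$ have the same start, $\gamma$ meets $\eta$, and $\eta$ and $\tilde\eta$ have the same end. These are $4$-clusters with at most $2\ell$ edges. Each term also carries two entries of $\bar A$, which depend only on $\sigma$. By~\eqref{dom}, Lemma~\ref{count} and $c\log\alpha<1$,
\[
\EE\|\Gamma^{(s)}\|^2\le\EE\|\Gamma^{(s)}\|_F^2\le(2\alpha/n)^2\,\tO(n\alpha^{2\ell})=o(\alpha^\ell).\qedhere
\]
\end{proof}

\section{Local analysis: growth of path counts in mean square}\label{sec:local}
\subsection{A covariance formula}
Let $(\mu,\phi)$ be either $(\alpha,e)$ or $(\beta,\sigma)$, and set
\[
y_h=\mu^{-h}B^{(h)}\phi,\qquad \theta=\alpha/\mu^2<1 .
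\]
Thus $y_\ell$ is $u$ or $v$. The next lemma says that the sequence $(y_h)$ has almost the covariance of a martingale.

\begin{lemma}\label{cov}
Uniformly in $0\le s,h\le\ell$,
\begin{equation}\label{coveq}
\frac1n\EE(y_s'y_h)=\sum_{k=0}^{\min(s,h)}\theta^k+o(\theta^\ell).
\end{equation}
Consequently
\begin{equation}\label{cauchy}
\frac1n\EE|y_\ell-y_h|^2=\sum_{k=h+1}^\ell\theta^k+o(\theta^\ell)=O(\theta^h).
\end{equation}
\end{lemma}

\begin{proof}
We have $\mu^{s+h}y_s'y_h=\sum A_\gamma A_\eta\,\phi_{\gamma_s}\phi_{\eta_h}$, summed over paths $\gamma,\eta$ of lengths $s,h$ with a common start. By Lemma~\ref{count}, the pairs whose union contains a cycle contribute $\tO(\alpha^{s+h})$ to the mean.

In any other pair, the paths share their first $k$ edges, for some $0\le k\le\min(s,h)$, and never meet again. For given $k$ there are $n^{s+h-k+1}(1+O(\ell^2/n))$ such pairs. The $s+h-2k$ unshared edges form a path from $\gamma_s$ to $\eta_h$, so $\phi_{\gamma_s}\phi_{\eta_h}$ is the product of $\phi_i\phi_j$ over these edges. On the edges of a tree the products $\sigma_i\sigma_j$ are independent uniform signs, and therefore the mean factorizes. A shared edge gives $\EE\bar A_{ij}=\alpha/n$, and an unshared one gives $\EE(\bar A_{ij}\phi_i\phi_j)=\mu/n$. Using $|\mu|\le\alpha$ to bound the errors, we get
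\[
\mu^{s+h}\,\EE(y_s'y_h)=n\sum_{k=0}^{\min(s,h)}\alpha^k\mu^{s+h-2k}+\tO(\alpha^{s+h}).
\]
Divide by $n\mu^{s+h}$. Since $(\alpha/|\mu|)^{s+h}\le(\alpha/|\mu|)^{2\ell}=\theta^\ell\alpha^\ell$, the error becomes $\tO(\theta^\ell\alpha^\ell/n)=o(\theta^\ell)$. This proves~\eqref{coveq}, and expanding the square gives~\eqref{cauchy}.
\end{proof}

\subsection{From the covariance formula to the weak Ramanujan property}
\begin{proof}[Proof of Theorem~\ref{ramanujan}]
Let $x$ be a unit vector orthogonal to $u$ and $v$. For both choices of $(\mu,\phi)$ we have $\phi'B^{(h)}x=\mu^h(y_h-y_\ell)'x$. By~\eqref{abar},
\[
|\bar AB^{(h)}x|\le Z_h:=\sum_{(\mu,\phi)}|\mu|^{h+1}\,\frac{|y_h-y_\ell|}{\sqrt n}.
\]
As $\mu^2\theta=\alpha$, estimate~\eqref{cauchy} gives $\EE Z_h^2=O(\alpha^h)$. Now~\eqref{expansion} yields
\[
|B^{(\ell)}x|\le\|\Delta^{(\ell)}\|+\sum_{s+h=\ell-1}\big(\|\Delta^{(s)}\|\,Z_h+\|\Gamma^{(s)}\|\big).
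\]
The right-hand side does not depend on $x$. By Proposition~\ref{norms} and the Cauchy--Schwarz inequality its mean is $O(\ell\, n^{\epsilon/2}\alpha^{\ell/2})$. Markov's inequality completes the proof.
\end{proof}

\subsection{The Poisson tree at fixed depth}
Consider a branching process whose root has a uniform spin $\tau$. Each individual has, independently, $\mathrm{Poi}(a/2)$ children of its own spin and $\mathrm{Poi}(b/2)$ children of the opposite spin. Let $\alpha^hU_h$ be the size of generation $h$, and let $\tau\beta^hX_h$ be the sum of its spins. The process $(U_h,X_h)$ starts at $(1,1)$ and is independent of $\tau$.

The number of children of an individual has mean $\alpha$, and the sum of their spins has mean $\beta$ times the parent's spin. Both have variance $\alpha$. Hence $U_h$ and $X_h$ are martingales, with
\[
\EE(U_h-U_{h-1})^2=\alpha^{-h},\qquad \EE(X_h-X_{h-1})^2=(\alpha/\beta^2)^h .
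\]
They converge in $L^2$ to limits $U$ and $X$ with the moments stated in Theorem~\ref{lln}.

The counterpart of $(\tau,U_h,\tau X_h)$ at node $i$ of the graph is
\[
\xi_i^h=\big(\sigma_i,\ \alpha^{-h}(B^{(h)}e)_i,\ \beta^{-h}(B^{(h)}\sigma)_i\big).
\]
We need only the following standard fact, proved in Appendix~\ref{app:poisson}.

\begin{lemma}\label{poisson}
For fixed $h$, the pair $(\xi^h_1,\xi^h_2)$ converges in law to two independent copies of $(\tau,U_h,\tau X_h)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{lln}]
Write $\xi_i=\xi_i^\ell=(\sigma_i,u_i,v_i)$ and $\xi=(\tau,U,\tau X)$. The nodes are exchangeable, so~\eqref{cauchy} gives
\[
\lim_{h\to\infty}\limsup_{n\to\infty}\EE|\xi_i-\xi_i^h|^2=0,\qquad i=1,2 .
\]
Apply Lemma~\ref{poisson} to a bounded Lipschitz test function and let $h\to\infty$. This shows that $(\xi_1,\xi_2)$ converges in law to two independent copies of $\xi$. For bounded continuous $f$, exchangeability then shows that the mean of $\frac1n\sum_if(\xi_i)$ tends to $\EE f(\xi)$ and that its variance tends to zero. The theorem holds for such $f$.

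By~\eqref{coveq} with $s=h=\ell$ we also have $\EE|\xi_1|^2\to\EE|\xi|^2$. Nonnegative variables that converge in law, and whose means converge to the finite mean of the limit, are uniformly integrable \cite[Theorem~3.6]{Bil}. This applies to $|\xi_1|^2$. So if $f(z)=O(1+|z|^2)$, truncating $f$ at $\pm L$ changes $\frac1n\sum_if(\xi_i)$ by an amount that tends to zero in mean as $L\to\infty$, uniformly in $n$. The general case follows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Lemma~\ref{count} was used three times: with $2k$ paths for $\Delta^{(s)}$, with four for $\Gamma^{(s)}$, and with two for the covariance. The rest of the argument is linear algebra and a limit at fixed depth. No atypical neighborhood had to be excluded, because a graph with $q$ independent cycles has at most $2^q$ self-avoiding paths between two given nodes, whatever their length. Non-backtracking walks satisfy no such bound, and we do not know whether the results of \cite{BLM} have an equally short proof.

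\begin{thebibliography}{99}
\bibitem{HLL} P.~W. Holland, K.~B. Laskey and S.~Leinhardt, ``Stochastic blockmodels: first steps,'' \emph{Social Networks} 5 (1983), 109--137.
\bibitem{DKMZ} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a, ``Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications,'' \emph{Phys. Rev. E} 84 (2011), 066106.
\bibitem{MNS15} E.~Mossel, J.~Neeman and A.~Sly, ``Reconstruction and estimation in the planted partition model,'' \emph{Probab. Theory Related Fields} 162 (2015), 431--461.
\bibitem{Mas} L.~Massouli\'e, ``Community detection thresholds and the weak Ramanujan property,'' \emph{STOC} 2014, 694--703; arXiv:1311.3085.
\bibitem{MNS18} E.~Mossel, J.~Neeman and A.~Sly, ``A proof of the block model threshold conjecture,'' \emph{Combinatorica} 38 (2018); arXiv:1311.4115.
\bibitem{SM19} L.~Stephan and L.~Massouli\'e, ``Robustness of spectral methods for community detection,'' \emph{COLT} 2019; arXiv:1811.05808.
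\bibitem{PZ} S.~Pal and Y.~Zhu, ``Community detection in the sparse hypergraph stochastic block model,'' arXiv:1904.05981.
\bibitem{ABRS} E.~Abbe, E.~Boix, P.~Ralli and C.~Sandon, ``Graph powering and spectral robustness,'' arXiv:1809.04818.
\bibitem{BLM} C.~Bordenave, M.~Lelarge and L.~Massouli\'e, ``Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs,'' \emph{FOCS} 2015, 1347--1357; arXiv:1501.06087.
\bibitem{SM20} L.~Stephan and L.~Massouli\'e, ``Non-backtracking spectra of weighted inhomogeneous random graphs,'' arXiv:2004.07408.
\bibitem{DM} D.~Dong and T.~McKenzie, ``Bethe Hessian recovery through the Kesten--Stigum regime,'' arXiv:2610.41802.
\bibitem{HS} S.~B. Hopkins and D.~Steurer, ``Bayesian estimation from few samples: community detection and related problems,'' arXiv:1710.00264.
\bibitem{BCN} C.~Bordenave, S.~Coste and R.~R. Nadakuditi, ``Detection thresholds in very sparse matrix completion,'' arXiv:2005.06062.
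\bibitem{FK} Z.~F\"uredi and J.~Koml\'os, ``The eigenvalues of random symmetric matrices,'' \emph{Combinatorica} 1 (1981), 233--241.
\bibitem{Bil} P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, 1999.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{count}}\label{app:count}
Put $K=m(\ell+1)$. Consider a cluster whose union $H$ has $p\le K$ nodes and $p-1+q$ edges. Choose a spanning tree $T$ of $H$, and call the other $q$ edges \emph{extra}. The signs $\sigma_i\sigma_j$ on the edges of $T$ are independent and uniform, so the weight is at most $(\alpha/n)^{p-1}(2\alpha/n)^q$. We count the clusters with given $p$ and $q$ by describing first the graph and then the paths.

\emph{The graph.} A leaf of $T$ is an end of an extra edge, or else has degree one in $H$ and is then an end of one of the $m$ paths. So $T$ has at most $2m+2q$ leaves. It can thus be grown from one node in $2m+2q$ steps, each attaching a possibly empty segment of new nodes to an existing node. A step is specified by its point of attachment and its length, in at most $K^2$ ways. The names of the nodes can be chosen in at most $n^p$ ways, and the extra edges in at most $K^{2q}$ ways.

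\emph{The paths.} A path in $H$ is determined by its start, its end and the set of extra edges it uses. Indeed, if two paths share these data, the symmetric difference of their edge sets lies in the tree $T$ and has only even degrees, so it is empty. Each of the $m$ paths can therefore be chosen in at most $K^22^q$ ways.

The total weight for given $p$ and $q$ is thus at most
\[
n^pK^{4m+6q}\,(K^22^q)^m\Big(\frac\alpha n\Big)^{p-1}\Big(\frac{2\alpha}n\Big)^q
=n\,\alpha^{p-1}K^{6m}\Big(\frac{2^{m+1}\alpha K^6}{n}\Big)^q .
\]
Here $\alpha^{p-1}\le\alpha^N$ and $K=O(\log n)$. Summing over $p\le K$ and $q\ge0$ gives $\tO(n\alpha^N)$. If $H$ contains a cycle then $q\ge1$, and the sum is $\tO(\alpha^N)$.\qed

\section{Proof of Lemma~\ref{poisson}}\label{app:poisson}
Condition on $\sigma$. Outside an event of vanishing probability, each spin is carried by $n/2+O(n^{2/3})$ nodes. Run a breadth-first search from nodes $1$ and $2$, examining in turn the nodes at depth less than $h$.

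Fix $L$, and suppose that at most $L$ nodes have been found when node $i$ is examined. Its numbers of new neighbors with spins $\sigma_i$ and $-\sigma_i$ are independent, with laws $\mathrm{Bin}(n/2+o(n),a/n)$ and $\mathrm{Bin}(n/2+o(n),b/n)$. These converge in total variation to $\mathrm{Poi}(a/2)$ and $\mathrm{Poi}(b/2)$. The probability that a new edge joins $i$ to a node already found is $O(L/n)$.

There are at most $L$ such steps. The search can therefore be coupled with two independent branching processes with root spins $\sigma_1,\sigma_2$, up to generation $h$. The coupling fails with probability at most $o(1)+\delta_L$, where $\delta_L$ is the probability that the two processes have more than $L$ individuals up to that generation. When it succeeds, the paths of length $h$ in $\g$ from either root are exactly the lines of descent to generation $h$, so $\xi_1^h$ and $\xi_2^h$ equal their counterparts in the trees. Since $\delta_L\to0$ as $L\to\infty$, the lemma follows.\qed

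\end{document}
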